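# ON STABILITY OF GAUSSIAN PERTURBATIONS OF SYSTEMS WITH MANY CONVEX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\varphi_1,\dots,\varphi_m$ be finite convex functions on $\mathbb R^n$, let $Q\subset\mathbb R^n$ be a nonempty closed convex set, and let $A$ be an $r\times n$ matrix, with $r=0$ allowed. We consider the system

$$\varphi_t(x)\le p_t\quad(t=1,\dots,m),\qquad Ax=y,\qquad x\in Q. \tag{1}$$

The parameter $(p,y)$ has nominal value $(0,\bar y)$ and is measured in the norm $\max\{\|p\|_\infty,|y|\}$, where $|\cdot|$ is the Euclidean norm.

Ioffe [13] computed the Lipschitz modulus of the solution mapping of such systems, and their distance to infeasibility, by formulas in which the number of inequalities plays no role. He also asked how stability responds to linear perturbations of the data. In the worst case it can be arbitrarily poor. Here we ask what a typical small perturbation does, in the spirit of smoothed analysis [19]. Let $\sigma>0$, and let the vectors $g_1,\dots,g_m\in\mathbb R^n$ and the $r\times n$ matrix $G$ have independent standard normal entries. We study three questions.

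(**Q1**) Lipschitz stability. Let $\bar x$ solve the nominal system. Add $\sigma\langle g_t,x-\bar x\rangle$ to $\varphi_t(x)$ and $\sigma G(x-\bar x)$ to $Ax$. *How likely is it that the Lipschitz modulus at $\bar x$ is finite but at least $1/\varepsilon$?*

(**Q2**) Distance to infeasibility. Let the constant terms receive independent Gaussian perturbations as well. *How likely is it that the resulting system is feasible but within $\varepsilon$ of an infeasible one?*

(**Q3**) Number of inequalities. Every inequality has its own perturbation, and hence its own chance of bringing the system close to degeneracy. *Must the two probabilities grow with $m$?*

We prove (Theorem 11) that both probabilities are at most $C\,\Gamma(n,\ell)\,\varepsilon/\sigma$, where $C$ is an absolute constant and

$$\Gamma(n,\ell)=(n^3\ell)^{1/4}+(n\ell)^{1/2},\qquad \ell=\log(2+m/n). \tag{2}$$

For bounded data the dependence on $m$ disappears altogether: $\ell$ can be replaced by $1+K^2/\sigma^2$. In (Q1) it is enough that every $\varphi_t$ have a subgradient of norm at most $K$ at $\bar x$. In (Q2) it is enough that every $\varphi_t$ have an affine minorant whose coefficient vector has norm at most $K$.

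For (Q1) with $m\ge n$ and unrestricted data, the factor $\Gamma$ cannot be reduced below a constant multiple of $n^{3/4}+(n\ell)^{1/2}$ (Proposition 8). So (2) has the exact order when $m$ is proportional to $n$ and when $\ell\ge n$. In between, a gap of at most $\ell^{1/4}$ remains, which we have not closed.

Questions of this kind have been studied mainly for linear inequalities, through the condition numbers of Renegar [17] and of Goffin, Cheung and Cucker [9]. The smoothed tail bounds known to us [1, 4, 12] grow at least linearly in $m$. For instance, Dunagan, Spielman and Teng [12, Lemma 2.2.1] bound the probability in the homogeneous linear version of (Q2), with distances in the Frobenius norm, by $4mn^{5/4}\varepsilon/\sigma$. The resulting estimates of the expected logarithm of the condition number are $O(\log(mn/\sigma))$. An estimate free of $m$ was known in the average case, where there are no fixed data [6]; see [2] for an average analysis over general cones. Corollary 9 below gives $O(\log(2n/\sigma))$ for Gaussian perturbations of any normalized linear system, whatever the number of inequalities. It also bounds the smoothed number of perceptron updates independently of $m$, whereas the bound of Blum and Dunagan [4] is polynomial in $m$. Polylogarithmic dependence on $m$ is known for a different quantity, the number of pivots of the shadow vertex method [20].

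By Ioffe's formulas, everything comes down to the distance from the origin to the boundary of the convex hull of $m$ independently shifted convex sets. For $m=1$ this is the problem of the Gaussian perimeter solved by Ball [3] and Nazarov [16]. For $n=1$ it is the anti-concentration of Gaussian maxima [8].

The proof has two steps. First we show that it suffices to estimate the Laplacian of the probability that a point is covered by the hull. For $m=1$ this Laplacian is, up to sign, the convex influence, whose role in the perimeter problem is explained in [15]. Then we estimate the Laplacian by conditioning on the at most $n+1$ active constraints of an auxiliary convex program. The thinning argument used there is due to Clarkson and Shor [10]. Bounding low-degree coefficients by conditioning on a small determining set is an idea we take from Schramm and Steif [18].

## 2. Preliminaries

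Throughout, $B$ is the closed unit ball, $d(\cdot,\cdot)$ is the Euclidean distance, $S_\Omega$ is the support function of $\Omega$, and $C,c$ are positive absolute constants that may change from line to line.

1\. **The Lipschitz modulus.** For a convex set $Z_0$, a convex cone $N\ni0$ and a matrix $A$, put

$$\gamma(Z_0,N,A)=\inf\big\{|\alpha z+\nu+A^{\top}y|:\ z\in Z_0,\ \nu\in N,\ \alpha\ge0,\ \alpha+|y|=1\big\}. \tag{3}$$

If $Z_0=\emptyset$, we take $\alpha=0$ and omit the term $\alpha z$. As usual, $\inf\emptyset=\infty$.

**Theorem 1** (Ioffe [13], Theorems 12 and 16). *Let $\bar x$ solve (1) for $(p,y)=(0,\bar y)$. Let $N$ be the normal cone to $Q$ at $\bar x$, and let $Z_0$ be the convex hull of the sets $\partial\varphi_t(\bar x)$ with $\varphi_t(\bar x)=0$. Then the Lipschitz modulus of the solution mapping at $((0,\bar y),\bar x)$ equals $1/\gamma(Z_0,N,A)$.*

To get this form, add the indicator of $Q$ to each $\varphi_t$ and use the standard formula for the subdifferential of a finite maximum.

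2\. **Two Gaussian estimates.** These are needed only for the lower bounds. The first follows from Nazarov's construction of convex bodies with large Gaussian perimeter.

**Theorem 2** (Nazarov [16]). *For every $n$ there are a convex body $\Omega\subset\mathbb R^n$ and a $\delta>0$ such that a standard Gaussian vector $g$ satisfies $\mathbf P\{0<d(g,\Omega)<\delta\}\ge c\,n^{1/4}\delta$.*

The second is classical (see e.g. [5]): the maximum of $\mu$ independent standard normal variables has variance at most $C/\log(\mu+1)$.

3\. **Elementary facts about the normal distribution.** Let $\Psi$ be the standard normal distribution function. For $j=2,3,4$,

$$|(\log\Psi)^{(j)}(z)|\le C(1+z_+)^j\,(1-\Psi(z)),\qquad z\in\mathbb R. \tag{4}$$

For $z\ge0$, the derivative is a polynomial in $z$ and $\Psi'/\Psi$, of degree at most $j-1$ in $z$, and each of its terms contains the factor $\Psi'/\Psi$. Since $\Psi'(z)\le(1+z)(1-\Psi(z))$, (4) follows.

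For $z\le0$, the derivative is, up to sign and an additive constant, the $j$th cumulant of the density proportional to $e^{zu-u^2/2}$ on $u>0$. This law is stochastically dominated by the half-normal law, so its cumulants are bounded uniformly in $z\le0$.

Considering the cases $z\le2\sqrt\ell$ and $z>2\sqrt\ell$ separately, we deduce from (4) that for $\ell=\log(2+m/n)$

$$|(\log\Psi)^{(j)}(z)|\le C\big(\ell^{j/2}(1-\Psi(z))+n/m\big). \tag{5}$$

## 3. Systems of convex inequalities

Let $\Omega_1,\dots,\Omega_m\subset\mathbb R^n$ be nonempty closed convex sets, and put

$$Z=\operatorname{cl}\operatorname{conv}\bigcup_{t=1}^m(\Omega_t+\sigma g_t).$$

Without equalities and with $Q=\mathbb R^n$, the Lipschitz modulus in (Q1) is $1/d(0,Z)$, where the $\Omega_t$ are the subdifferentials of the active functions. Our aim is to estimate the probability that $d(0,\partial Z)$ is small. Until Theorem 7 we take $\sigma=1$.

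The mean of the $g_t$ has a density and is independent of their differences, and the boundary of a convex set is Lebesgue null. Hence $\mathbf P\{0\in\partial Z\}=0$.

For $s\ge0$ and $\xi\in\mathbb R^n$ set

$$f_s(\xi)=\mathbf P\{d(\xi,Z)\le s\},\qquad H=\Big|\sum_t g_t\Big|^2-mn .$$

Shifting all the $g_t$ by $-\xi$ multiplies their joint density by $\exp(-\langle\xi,\sum g_t\rangle-m|\xi|^2/2)$. Therefore $f_s$ is smooth, all its derivatives are bounded, and

$$\Delta f_0(0)=-\mathbf E[H;\ 0\notin Z]. \tag{6}$$

The same formula gives $\Delta f_s(\xi)$ if the $\Omega_t$ are replaced by $\Omega_t+sB-\xi$.

**Proposition 3.** *Suppose that $\Lambda>0$ and $|\Delta f_s(\xi)|\le\Lambda(1+\Lambda|\xi|^2/n)$ for all $s\ge0$ and all $\xi$. Then*

$$\mathbf P\{d(0,\partial Z)\le\varepsilon\}\le C\sqrt\Lambda\,\varepsilon\qquad\text{for all }\varepsilon>0 .$$

*Proof.* Write $D(\xi)=d(\xi,Z)$ and $D=D(0)$. Let $\psi\ge0$ be smooth with compact support in $(0,\infty)$, and let $\chi$ be its primitive with $\chi(0)=0$. The function $D(\cdot)$ is convex. Outside $Z$ its gradient is locally Lipschitz and has norm one. Hence, as distributions,

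$$\Delta\,\chi(D(\cdot))=\psi'(D(\cdot))+\psi(D(\cdot))\,\Delta D(\cdot)\ge\psi'(D(\cdot)).$$

Take expectations. Since $\mathbf E\chi(D(\xi))=\int\psi(s)(1-f_s(\xi))\,ds$, both sides become continuous functions of $\xi$. At $\xi=0$ we get

$$\mathbf E\psi'(D)\le-\int\psi(s)\,\Delta f_s(0)\,ds\le\Lambda\int\psi(s)\,ds .$$

This means that the law of $D$ on $(0,\infty)$ has a density $q$ such that $q(s)+\Lambda s$ is nondecreasing. For every $s>0$ it follows that

$$1\ge\int_0^{q(s)/\Lambda}\big(q(s)-\Lambda u\big)\,du=\frac{q(s)^2}{2\Lambda}.$$

Thus $q\le\sqrt{2\Lambda}$, and $\mathbf P\{0<D\le\varepsilon\}\le\sqrt{2\Lambda}\,\varepsilon$.

It remains to treat the case $0\in Z$. We may assume that $\Lambda\varepsilon^2\le1$. Let $g$ be another standard Gaussian vector, independent of $Z$. If $0\in Z$ and $d(0,\partial Z)\le\varepsilon$, then $Z$ lies in a half-space $\{\langle\theta,\cdot\rangle\le\varepsilon\}$ with $|\theta|=1$. In that case $\varepsilon g\notin Z$ with conditional probability at least $1-\Psi(1)>1/7$. So it is enough to estimate

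$$\mathbf P\{0\in Z,\ \varepsilon g\notin Z\}=\big(f_0(0)-\mathbf Ef_0(\varepsilon g)\big)+\mathbf P\{0\notin Z,\ \varepsilon g\in Z\}.$$

By the heat equation, the first term equals

$$-\frac12\int_0^{\varepsilon^2}\mathbf E\,\Delta f_0(\sqrt u\,g)\,du\le\frac12\int_0^{\varepsilon^2}\Lambda(1+\Lambda u)\,du\le\sqrt\Lambda\,\varepsilon .$$

If $0\notin Z$, then $Z$ lies in a half-space at distance $D$ from the origin. So the second term is at most

$$\int_0^\infty\big(1-\Psi(s/\varepsilon)\big)q(s)\,ds\le\sqrt\Lambda\,\varepsilon .\qquad\square$$

The direct estimate of (6) is $\|H\|_2=m\sqrt{2n}$, where $\|\cdot\|_2$ is the $L^2$ norm. To do better, we condition $H$ on a small part of the data that almost determines whether $0\in Z$.

Assume for the moment that the $\Omega_t$ are compact. Fix $\eta>0$ and set

$$u_t(x)=S_{\Omega_t}(x)+\langle g_t,x\rangle-\eta t .$$

The terms $\eta t$ serve only to break ties at $x=0$. For a nonempty $J\subset T=\{1,\dots,m\}$, let $x_J$ be the unique minimizer of $\max_{t\in J}u_t(x)+|x|^2/2$, and put

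$$z_J=\max_{t\in J}u_t(x_J),\qquad I(J)=\{t\in J:\ u_t(x_J)=z_J\}.$$

Write $I=I(T)$, and let $\mathcal B$ be the $\sigma$-field generated by $I$ and $g_I=(g_t)_{t\in I}$.

**Proposition 4.** *Almost surely $|I|\le n+1$. There are a $\mathcal B$-measurable unit vector $\theta$ and $\mathcal B$-measurable numbers $\zeta_t\in(-\infty,\infty]$, $t\notin I$, with the following property. Given $\mathcal B$, the vectors $g_t$, $t\notin I$, are independent, and each has the standard Gaussian law conditioned on $\langle g_t,\theta\rangle<\zeta_t$. Moreover,*

$$V=\sum_{t\notin I}\big(1-\Psi(\zeta_t)\big)\qquad\text{satisfies}\qquad \mathbf E\,e^{V/3}\le2^{n+1}.$$

*Proof.* By convexity, deleting inactive functions does not change the minimizer. Neither does adding functions $u_t$ with $u_t(x_J)\le z_J$. Hence, for nonempty $J\subset J'$,

$$I(J')=J\iff I(J)=J\ \text{ and }\ u_t(x_J)<z_J\ \text{ for all }t\in J'\setminus J. \tag{7}$$

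Almost surely, $u_t(x_J)\ne z_J$ for all $J$ and all $t\notin J$. If $x_J\ne0$, this holds because $g_t$ is independent of $g_J$ and has a density. If $x_J=0$, it holds because the numbers $\eta t$ are distinct.

The optimality condition reads $-x_T\in\operatorname{conv}\bigcup_{t\in I}\partial u_t(x_T)$. By Carathéodory's theorem there is a $J\subset I$ with $|J|\le n+1$, $x_J=x_T$ and $z_J=z_T$. By the previous paragraph, $J=I$ almost surely.

Now apply (7) with $J'=T$. Given $g_J$, the event $\{I=J\}$ imposes a separate condition on each $g_t$, $t\notin J$. This gives the stated conditional law, with

$$\theta=\frac{x_I}{|x_I|},\qquad \zeta_t=\frac{z_I+\eta t-S_{\Omega_t}(x_I)}{|x_I|} \tag{8}$$

if $x_I\neq0$. If $x_I=0$, the conditions do not involve the $g_t$, and we take $\zeta_t=\infty$ and any fixed $\theta$.

For $t\notin J$ let $\pi_t^J=\mathbf P\{u_t(x_J)\ge z_J\mid g_J\}$. Let $T'$ be a uniformly random subset of $T$, independent of the $g_t$. By (7),

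$$\mathbf P\{T'\neq\emptyset,\ I(T')=J\}=2^{-|J|}\,\mathbf E\Big[\prod_{t\notin J}\big(1-\tfrac12\pi^J_t\big);\ I(J)=J\Big],$$

and these probabilities sum over $J$ to at most one. Since $(1-\pi)e^{\pi/3}\le1-\pi/2$ for $0\le\pi\le1$, we obtain

$$\mathbf E\,e^{V/3}=\sum_{1\le|J|\le n+1}\mathbf E\Big[\prod_{t\notin J}(1-\pi_t^J)\,e^{\pi_t^J/3};\ I(J)=J\Big]\le2^{n+1}.\qquad\square$$

In particular, $\mathbf EV\le Cn$ and $\mathbf EV^2\le Cn^2$. The next proposition is the main estimate of the paper.

**Proposition 5.** *The random variable $M=\mathbf E[H\mid\mathcal B]$ satisfies*

$$\|M\|_2\le C\big(n^{3/2}\ell^{1/2}+n\ell\big),\qquad \ell=\log(2+m/n).$$

*Proof.* Put $k=|I|$ and

$$L(\xi)=\mathbf E\Big[\exp\Big(\Big\langle\xi,\sum_tg_t\Big\rangle-\frac m2|\xi|^2\Big)\,\Big|\,\mathcal B\Big].$$

Derivatives in $\xi$ commute with the conditional expectation, and their values at $0$ have finite moments of all orders. Thus $M=\Delta L(0)$. Since $\mathbf EL(\xi)\equiv1$, we also have

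$$\mathbf E\,\Delta^2L(0)=0. \tag{9}$$

By Proposition 4,

$$\log L(\xi)=\Big\langle\xi,\sum_{t\in I}g_t\Big\rangle-\frac k2|\xi|^2+\sum_{t\notin I}\log\frac{\Psi(\zeta_t-\langle\xi,\theta\rangle)}{\Psi(\zeta_t)},$$

where the terms with $\zeta_t=\infty$ vanish. The point is that the last sum, however many terms it has, depends only on the single variable $\langle\xi,\theta\rangle$. Let $\kappa_j$ be its $j$th derivative with respect to this variable at zero. With $W=n+V$, (5) gives

$$|\kappa_j|\le C\ell^{j/2}W,\qquad j=2,3,4. \tag{10}$$

Let $X$ be the gradient of $\log L$ at $0$. The Hessian of $\log L$ at $0$ is $-R$, where $R=k\,\mathrm{Id}-\kappa_2\theta\theta^{\top}$.

We have $\Delta L=Lw$, where $w=|\nabla\log L|^2+\Delta\log L$. At the origin,

$$w=M=|X|^2-nk+\kappa_2,\qquad \nabla w=-2RX+\kappa_3\theta,$$

$$\Delta w=2\operatorname{tr}R^2+2\kappa_3\langle X,\theta\rangle+\kappa_4 .$$

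Since $\Delta^2L=L\,(w^2+2\langle\nabla\log L,\nabla w\rangle+\Delta w)$ and $L(0)=1$, it follows that

$$\Delta^2L(0)=M^2-4\langle RX,X\rangle+4\kappa_3\langle X,\theta\rangle+2\operatorname{tr}R^2+\kappa_4 .$$

Take expectations, use (9), and drop the nonnegative term $2\operatorname{tr}R^2$. By (10) and $k\le2n$, we have $\|R\|\le C\ell W$. Therefore

$$\mathbf EM^2\le C\,\mathbf E\big[\ell W|X|^2+\ell^{3/2}W|X|+\ell^2W\big]\le C\,\mathbf E\big[\ell W|X|^2+\ell^2W\big].$$

Finally, $|X|^2=M+nk-\kappa_2\le|M|+2n^2+C\ell W$, and $\|W\|_2\le Cn$. The Cauchy–Schwarz inequality now yields

$$\|M\|_2^2\le C\big(\ell n\|M\|_2+\ell n^3+\ell^2n^2\big).$$

As $\|M\|_2<\infty$, the claim follows. □

We now drop the compactness assumption.

**Proposition 6.** *For any nonempty closed convex sets $\Omega_t$,*

$$|\Delta f_0(0)|\le C\,\Gamma\big(n,\log(2+m/n)\big)^2 .$$

*If every $\Omega_t$ meets $KB$, and $\beta=1-\Psi(K)$, then in addition*

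$$\mathbf P\{0\notin Z\}\le\frac{Cn}{\beta m},\qquad |\Delta f_0(0)|\le C\,\Gamma(n,1+K^2)^2. \tag{11}$$

*Proof.* Suppose first that the $\Omega_t$ are compact. The optimal value $v=z_I+|x_I|^2/2$ is $\mathcal B$-measurable. Since

$$\min_x\big(S_Z(x)+|x|^2/2\big)=-D^2/2,\qquad D=d(0,Z),$$

we have $-D^2/2-m\eta\le v\le-D^2/2$. Hence the $\mathcal B$-measurable event $E_\eta=\{v<-m\eta\}$ is contained in $\{0\notin Z\}$, and its indicator converges to that of $\{0\notin Z\}$ as $\eta\to0$.

Now $\mathbf E[H;E_\eta]=\mathbf E[M;E_\eta]$, and the bound of Proposition 5 does not depend on $\eta$. By (6),

$$|\Delta f_0(0)|\le C\big(n^{3/2}\ell^{1/2}+n\ell\big)\,\mathbf P\{0\notin Z\}^{1/2},\qquad\ell=\log(2+m/n). \tag{12}$$

This proves the first statement.

Suppose that every $\Omega_t$ meets $KB$. On $E_\eta$ we have $z_I<-m\eta$, and so $x_I\ne0$. By (8), $\zeta_t\le-S_{\Omega_t}(\theta)\le K$ for all $t\notin I$. Thus $V\ge(m-n-1)\beta$ on $E_\eta$. Together with $\mathbf EV\le Cn$, this gives the first inequality in (11); it is trivial when $m<2(n+1)$.

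Put $u=\beta m/n$. Then

$$\ell\le\log(2+u)+\log(1/\beta)\le\log(2+u)+C(1+K^2),$$

while $\mathbf P\{0\notin Z\}^{1/2}\le C\min\{1,u^{-1/2}\}$. Substituting into (12), we get the second inequality in (11).

For general $\Omega_t$, apply the above to $\Omega_t\cap jB$ and let $j\to\infty$. The corresponding hulls increase, and their union contains $\operatorname{int}Z$. Since $\mathbf P\{0\in\partial Z\}=0$, dominated convergence applies to (6) and to $\mathbf P\{0\notin Z\}$. □

Putting Propositions 3 and 6 together, we arrive at the following result.

**Theorem 7.** *Let $\Omega_1,\dots,\Omega_m\subset\mathbb R^n$ be nonempty closed convex sets, and let $\sigma,\varepsilon>0$. Then*

$$\mathbf P\{d(0,\partial Z)\le\varepsilon\}\le C\,\Gamma\,\varepsilon/\sigma$$

*for each of the following choices of $\Gamma$:*

*(a) $\Gamma=m^{1/2}n^{1/4}$;*

*(b) $\Gamma=\Gamma(n,\log(2+m/n))$;*

*(c) $\Gamma=\Gamma(n,1+K^2/\sigma^2)$, provided that every $\Omega_t$ meets $KB$.*

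*Proof.* By scaling we may assume that $\sigma=1$. We verify the hypothesis of Proposition 3 with $\Lambda=C\Gamma^2$, using the sets $\Omega_t+sB-\xi$. In case (a) it follows from (6) and $\|H\|_2=m\sqrt{2n}$. In case (b) it follows from Proposition 6.

In case (c), the sets $\Omega_t+sB-\xi$ meet $(K+|\xi|)B$. By (11),

$$|\Delta f_s(\xi)|\le C\,\Gamma\big(n,1+(K+|\xi|)^2\big)^2\le C\,\Gamma(n,1+K^2)^2\,(1+|\xi|^2).$$

This suffices, because we may take $\Lambda\ge n$. □

Part (a) is not new: it follows from Ball's theorem [3] applied to the mean of the $g_t$. The content of the theorem is in (b) and (c). The next proposition shows how close the bounds are to the truth.

**Proposition 8.** *Let $\sigma=1$. For all $m$ and $n$ there are at most $m$ compact convex sets $\Omega_t\subset\mathbb R^n$ and an $\varepsilon>0$ such that*

$$\mathbf P\{0<d(0,Z)\le\varepsilon\}\ge c\min\{m,n\}^{1/2}\,n^{1/4}\,\varepsilon .$$

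*If $m\ge n$, there are also at most $m$ one-point sets and an $\varepsilon>0$ for which this probability is at least $c\,(n\log(2+m/n))^{1/2}\varepsilon$.*

*Proof.* Let $1\le k\le n$. Write $\mathbb R^n=\mathbb R^{k-1}\times\mathbb R^{n-k+1}$ and $g_t=(g_t',g_t'')$. Let $e_1,\dots,e_k$ be the vertices of a nondegenerate simplex in $\mathbb R^{k-1}$ with $\sum e_j=0$. Take disjoint nonempty groups of indices $T_1,\dots,T_k$ and a compact convex set $\Omega\subset\mathbb R^{n-k+1}$, and put $\Omega_t=\{\lambda e_j\}\times\Omega$ for $t\in T_j$.

Let $\lambda\to\infty$. In any family of convex combinations that stays bounded, the total weight of each group tends to $1/k$. Conversely, fix one point $w_j\in\operatorname{conv}\{g_t':t\in T_j\}$ for each $j$. For large $\lambda$, the origin is a convex combination of the points $\lambda e_j+w_j$, with weights tending to $1/k$. Consequently

$$d(0,Z)\to d(0,Z_\infty),\qquad Z_\infty=\Omega+\frac1k\sum_{j=1}^k\operatorname{conv}\{g_t'':t\in T_j\}.$$

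By Fatou's lemma, it suffices to bound $\mathbf P\{0<d(0,Z_\infty)<\varepsilon\}$ from below.

For the first statement, take $k=\min\{m,\lceil n/2\rceil\}$ and one index in each group. Let $\sqrt k\,\Omega$ be the body of Theorem 2 in dimension $n-k+1\ge n/2$. Then $\sqrt k\,d(0,Z_\infty)$ has the law of $d(g,\sqrt k\,\Omega)$, and $\varepsilon=\delta/\sqrt k$ works.

For the second statement, take $k=n$, groups of size $\lfloor m/n\rfloor$, and $\Omega=\{-b\}\subset\mathbb R$. Then $Z_\infty$ is an interval with right endpoint $Y-b$, where $Y$ is the average of the $n$ independent group maxima. Its variance is at most $C/(n\log(2+m/n))$. Put $a=2\sqrt{\operatorname{Var}Y}$ and $b=\mathbf EY+a$. By Chebyshev's inequality, $0<d(0,Z_\infty)<2a$ with probability at least $3/4$. □

Taking $\varphi_t=S_{\Omega_t}$ and $\bar x=0$ turns these examples into lower bounds for (Q1). In particular, for $m\le n$ the exact order is $m^{1/2}n^{1/4}$. The second example with $n=1$ also shows that the linear growth in $K/\sigma$ in (c) cannot be avoided.

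Let us specialize to the linear system $\langle a_t,x\rangle>0$, $t=1,\dots,m$. Its Goffin–Cheung–Cucker condition number is

$$\mathcal C=\Big|\max_{|x|=1}\min_t\frac{\langle a_t,x\rangle}{|a_t|}\Big|^{-1}\ge1 .$$

If the system is solvable, the classical perceptron bound says that the perceptron algorithm with normalized rows finds a solution after at most $\mathcal C^2$ updates.

**Corollary 9.** *Let $a_t=\bar a_t+\sigma g_t$, where $|\bar a_t|\le1$ and $0<\sigma\le1$. Then, for every $m$,*

$$\mathbf E\log\mathcal C\le C\log(2n/\sigma).$$

*Moreover, for $0<\delta\le1/2$, with probability at least $1-\delta$ either the system is unsolvable or*

$$\mathcal C^2\le\frac{C\,n^{3/2}\,(n+\log(1/\delta))}{\sigma^4\delta^2}.$$

*Proof.* Let $Z=\operatorname{conv}\{a_t\}$ and $\beta=1-\Psi(1/\sigma)$, so that $\log(1/\beta)\le C/\sigma^2$. The system is solvable exactly when $0\notin Z$. Since $d(0,\partial Z)=|\max_{|x|=1}\min_t\langle a_t,x\rangle|$, Theorem 7(c) and (11) give

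$$\mathcal C\le\frac{\max_t|a_t|}{d(0,\partial Z)},\qquad \mathbf P\{d(0,\partial Z)\le\varepsilon\}\le\frac{Cn^{3/4}\varepsilon}{\sigma^2},\qquad \mathbf P\{0\notin Z\}\le\frac{Cn}{\beta m}. \tag{13}$$

For the second statement we may assume that $m\le Cn/(\beta\delta)$, by the last inequality in (13). By Gaussian concentration, with probability at least $1-\delta/2$,

$$\max_t|a_t|\le1+\sigma\big(\sqrt n+\sqrt{2\log(2m/\delta)}\big)\le C\sqrt{n+\log(1/\delta)} .$$

The first two inequalities in (13) now give the claim.

For the first statement, let $\mathcal C_k$ be the condition number of the first $k$ rows. By (13) and Gaussian concentration,

$$\|\log\mathcal C_k\|_2\le C\big(\log(2n/\sigma)+\log\log(k+2)\big).$$

Put $m_j=\min\{m,\lceil2^jn/\beta\rceil\}$ for $j\ge0$. Let $j_*$ be the first $j$ such that either $m_j=m$ or the first $m_j$ inequalities are unsolvable. Adding rows to an unsolvable system cannot increase its condition number, so $\mathcal C\le\mathcal C_{m_{j_*}}$. By (13), $\mathbf P\{j_*\ge j\}\le C2^{-j}$. Hence

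$$\mathbf E\log\mathcal C\le\sum_{j\ge0}\|\log\mathcal C_{m_j}\|_2\,\mathbf P\{j_*=j\}^{1/2}\le C\sum_{j\ge0}\big(\log(2n/\sigma)+j\big)2^{-j/2}.\qquad\square$$

## 4. Equality and inequality constraints

Randomly perturbed equalities can be added without changing the order of the bounds (b) and (c). We first show this for the quantity (3).

**Proposition 10.** *Let $Z_0=\operatorname{conv}\bigcup_t(\Omega_t+\sigma g_t)$, where the union is over at most $m$ nonempty closed convex sets, possibly none. Let $N\ni0$ be a fixed convex cone, let $A=\bar A+\sigma G$ with $\bar A$ fixed, and put $\gamma=\gamma(Z_0,N,A)$. Let $\mathcal E$ be the event that at least one of the following holds:*

*(i) $\gamma>0$;*

*(ii) there is an $\omega\ne0$ with $A\omega=0$ and $\langle\omega,\cdot\rangle\le0$ on $Z_0\cup N$.*

*Then $\mathbf P(\mathcal E\cap\{\gamma\le\varepsilon\})\le C\,\Gamma\,\varepsilon/\sigma$, with $\Gamma$ as in Theorem 7(b), or as in Theorem 7(c) if every $\Omega_t$ meets $KB$.*

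*Proof.* If $r>n$, then $A^{\top}$ has a nontrivial kernel and $A$ is almost surely injective, so $\mathbf P(\mathcal E)=0$. Assume that $r\le n$. Set

$$Z=\operatorname{cl}\big(Z_0+N+\operatorname{range}A^{\top}\big).$$

For a unit vector $v\in\mathbb R^r$, set

$$a_v=A^{\top}v,\qquad E_v=\operatorname{cl}\big(\operatorname{cone}Z_0+N+A^{\top}(v^\perp)\big),$$

where $\operatorname{cone}\emptyset=\{0\}$. The vector $a_v$ is Gaussian with covariance $\sigma^2\mathrm{Id}$ and is independent of $E_v$.

On $\mathcal E$ we have $0\notin\operatorname{int}Z$ and $\pm a_v\notin\operatorname{int}E_v$. Under (ii), both sets lie in the half-space $\{\langle\omega,\cdot\rangle\le0\}$, while $\langle\omega,a_v\rangle=0$. Under (i), even $0\in Z$ or $\pm a_v\in E_v$ is impossible. Indeed, either would give vectors $\alpha z+\nu+A^{\top}y$ tending to zero with $\alpha+|y|\ge1$, and dividing by $\alpha+|y|$ would give $\gamma=0$.

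Suppose that $\mathcal E$ occurs and $\gamma\le\varepsilon$. Choose $\alpha,z,\nu,y$ as in (3) with $|\alpha z+\nu+A^{\top}y|<2\varepsilon$.

If $\alpha\ge1/2$, then $d(0,\partial Z)\le4\varepsilon$. Condition on $A$ and apply Theorem 7 to the sets $\operatorname{cl}(\Omega_t+N+\operatorname{range}A^{\top})$, which contain the $\Omega_t$. This shows that the event $d(0,\partial Z)\le4\varepsilon$ has probability at most $C\Gamma\varepsilon/\sigma$.

Otherwise $|y|>1/2$. At least half of the unit vectors $v\in\mathbb R^r$, with respect to the uniform measure, satisfy $|\langle v,y\rangle|\ge c/\sqrt r$. For such a $v$, write $A^{\top}y=\langle v,y\rangle a_v+A^{\top}y'$ with $y'\perp v$, and divide by $|\langle v,y\rangle|$. We find that one of the points $\pm a_v$ lies within $C\sqrt r\,\varepsilon$ of $E_v$, and therefore of $\partial E_v$.

For each fixed $v$, Theorem 7(a) with $m=1$ bounds the probability of this last event by $C\sqrt r\,n^{1/4}\varepsilon/\sigma$. By Fubini's theorem, the second case has probability at most twice that. Since $\sqrt r\,n^{1/4}\le n^{3/4}\le C\Gamma$, the proof is complete. □

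To state the answer to (Q2), consider the systems

$$\varphi_t(x)+\langle a_t,x\rangle\le b_t\quad(t=1,\dots,m),\qquad A'x=b,\qquad x\in Q. \tag{14}$$

Their data are the vectors $(a_t,b_t)\in\mathbb R^{n+1}$ and the $r\times(n+1)$ matrix $(A',b)$. The norm of a change of the data is the largest among the Euclidean norms of the changes in the $(a_t,b_t)$ and the spectral norm of the change in $(A',b)$.

**Theorem 11.** *Let $\varphi_1,\dots,\varphi_m$ be finite convex functions on $\mathbb R^n$, let $Q$ be a nonempty closed convex set, and let $\sigma,\varepsilon>0$. Put $\ell=\log(2+m/n)$.*

*(a) Let $\bar x$ solve (1) for $(p,y)=(0,\bar y)$. Let $\operatorname{lip}$ be the Lipschitz modulus at $((0,\bar y),\bar x)$ of the solution mapping of the system perturbed as in (Q1). Then*

$$\mathbf P\{1/\varepsilon\le\operatorname{lip}<\infty\}\le C\,\Gamma(n,\ell)\,\varepsilon/\sigma .$$

*If every $\partial\varphi_t(\bar x)$ meets $KB$, then $\ell$ may be replaced by $1+K^2/\sigma^2$.*

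*(b) Let the data of (14) be obtained from $(a_t,b_t)=0$, $(A',b)=(A,\bar y)$ by adding independent $N(0,\sigma^2)$ variables to all entries. The probability that the system is feasible and lies within $\varepsilon$ of an infeasible one is at most $C\,\Gamma(n,\ell)\,\varepsilon/\sigma$. If $r=0$, the same bound holds for the probability that the system is infeasible and lies within $\varepsilon$ of a feasible one. If every $\operatorname{epi}\varphi_t^*$ meets the ball of radius $K$ about the origin, then $\ell$ may be replaced by $1+K^2/\sigma^2$ in both bounds.*

*Proof.* The perturbation in (Q1) does not change the set of inequalities active at $\bar x$, and it shifts $\partial\varphi_t(\bar x)$ by $\sigma g_t$. So (a) follows from Theorem 1 and Proposition 10.

For (b) we work in $\mathbb R^{n+1}$, following the dual description of the distance to infeasibility in [11] and [13]. Put

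$$Z_0=\operatorname{conv}\bigcup_t\big(\operatorname{epi}\varphi_t^*+(a_t,b_t)\big),\qquad N=\operatorname{epi}S_Q,\qquad\gamma=\gamma\big(Z_0,N,(A',b)\big).$$

By (3), $\gamma$ is a 1-Lipschitz function of the data. If $x$ solves (14), then $\omega=(x,-1)$ satisfies condition (ii) of Proposition 10.

We claim that $\gamma=0$ if (14) is infeasible. In that case the origin does not belong to the convex set of right-hand side shifts that make the system feasible. By separation, there are $\lambda_t\ge0$ and $y\in\mathbb R^r$ with $\sum\lambda_t+|y|=1$ such that

$$\sum_t\lambda_t\big(\varphi_t(x)+\langle a_t,x\rangle-b_t\big)+\langle y,A'x-b\rangle\ge0\qquad\text{for all }x\in Q .$$

Since the $\varphi_t$ are finite, the Fenchel duality theorem provides $x_t^*\in\operatorname{dom}\varphi_t^*$ and $x^*\in\operatorname{dom}S_Q$ such that

$$\sum_t\lambda_t(x_t^*+a_t)+x^*+A'^{\top}y=0,$$

$$\sum_t\lambda_t\big(\varphi_t^*(x_t^*)+b_t\big)+S_Q(x^*)+\langle y,b\rangle\le0 .$$

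Absorbing the slack of the last inequality into $N$, we get $\gamma=0$, as claimed.

Thus, if the system is feasible and within $\varepsilon$ of an infeasible one, then $\mathcal E$ occurs and $\gamma\le\varepsilon$. Proposition 10 applies, and passing from $n$ to $n+1$ changes $\Gamma$ by at most a constant factor.

Finally, let $r=0$ and $Z=\operatorname{cl}(Z_0+N)$. As we have just seen, $0\in Z$ for infeasible data and $0\notin\operatorname{int}Z$ for feasible data. The signed distance from $0$ to $\partial Z$ equals $\sup_{|\theta|=1}(-S_Z(\theta))$, so it is 1-Lipschitz in the data. Hence $d(0,\partial Z)\le\varepsilon$ for every infeasible system within $\varepsilon$ of a feasible one. It remains to apply Theorem 7 to the sets $\operatorname{cl}(\operatorname{epi}\varphi_t^*+N)$. □

**Remark 12.** Part (a) also covers infinite systems. Let an arbitrary family of convex inequalities be divided into $m$ classes, each with a finite-valued supremum, and let all members of a class receive the same perturbation. By [13], the Lipschitz modulus with respect to all bounded changes of the right-hand sides depends only on the supremum of the functions. So each class may be replaced by a single inequality. Thus $m$ counts independent perturbations rather than constraints.

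Two questions remain open. We do not know whether $\Gamma(n,\ell)$ can be replaced by $n^{3/4}+(n\ell)^{1/2}$, which would match Proposition 8 for all $m\ge n$. We have also not estimated the distance from an infeasible system to the feasible ones when perturbed equalities are present.

## References

[1] D. Amelunxen and P. Bürgisser, Robust smoothed analysis of a condition number for linear programming, *Math. Programming* **131** (2012), 221–251.

[2] D. Amelunxen and P. Bürgisser, Probabilistic analysis of the Grassmann condition number, *Found. Comput. Math.* **15** (2015), 3–51.

[3] K. Ball, The reverse isoperimetric problem for Gaussian measure, *Discrete Comput. Geom.* **10** (1993), 411–420.

[4] A. Blum and J. Dunagan, Smoothed analysis of the perceptron algorithm for linear programming, in *Proc. 13th ACM–SIAM Symposium on Discrete Algorithms*, 2002, pp. 905–914.

[5] S. Boucheron and M. Thomas, Concentration inequalities for order statistics, *Electron. Commun. Probab.* **17** (2012), no. 51.

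[6] P. Bürgisser, F. Cucker and M. Lotz, Coverage processes on spheres and condition numbers for linear programming, *Ann. Probab.* **38** (2010), 570–604.

[7] P. Bürgisser and F. Cucker, *Condition: The Geometry of Numerical Algorithms*, Springer 2013.

[8] V. Chernozhukov, D. Chetverikov and K. Kato, Comparison and anti-concentration bounds for maxima of Gaussian random vectors, *Probab. Theory Related Fields* **162** (2015), 47–70.

[9] D. Cheung and F. Cucker, A new condition number for linear programming, *Math. Programming* **91** (2001), 163–174.

[10] K.L. Clarkson and P.W. Shor, Applications of random sampling in computational geometry, II, *Discrete Comput. Geom.* **4** (1989), 387–421.

[11] A.L. Dontchev, A.S. Lewis and R.T. Rockafellar, The radius of metric regularity, *Trans. Amer. Math. Soc.* **355** (2003), 493–517.

[12] J. Dunagan, D.A. Spielman and S.-H. Teng, Smoothed analysis of Renegar's condition number for linear programming, arXiv:cs/0302011.

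[13] A.D. Ioffe, On stability of solutions to systems of convex inequalities, Preprint 984, Centre de Recerca Matemàtica, 2010.

[14] A.D. Ioffe and Y. Sekiguchi, Regularity estimates for convex multifunctions, *Math. Programming* **117** (2009), 255–270.

[15] S. Nadimpalli and C. Pascale, On the maximal Gaussian perimeter of convex sets, revisited, arXiv:2508.20079.

[16] F. Nazarov, On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1807**, Springer 2003, pp. 169–187.

[17] J. Renegar, Linear programming, complexity theory and elementary functional analysis, *Math. Programming* **70** (1995), 279–351.

[18] O. Schramm and J.E. Steif, Quantitative noise sensitivity and exceptional times for percolation, *Ann. of Math.* **171** (2010), 619–672.

[19] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* **51** (2004), 385–463.

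[20] R. Vershynin, Beyond Hirsch conjecture: walks on random polytopes and smoothed complexity of the simplex method, *SIAM J. Comput.* **39** (2009), 646–678.
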